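# Survivable network design with arbitrary pairwise requirements on series–parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the general survivable network design problem, each pair of nodes $u,u'$ of an undirected graph has its own requirement $r(u,u')$, and one seeks a cheapest subnetwork containing that many edge-disjoint paths between them. We prove that the problem is solvable in polynomial time on series–parallel graphs, whatever the size, parity or pattern of the requirements. This remains true when edges may be bought in several copies at linear cost, within given bounds, and all numbers are written in binary. The problem is known to be NP-hard for treewidth three. The proof rests on a balancing theorem: on a series–parallel graph, the sum of two nonnegative integer capacity vectors can be divided into two integer vectors that differ by at most one on each edge and that both retain every local edge-connectivity common to the original two. This property characterizes series–parallel graphs. It also implies that the convex hull of the solutions meets every integer box in an integral polytope.

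*Keywords:* Survivable network; Generalized Steiner problem; Series–parallel graph; Box-integer polyhedron; Polynomial algorithm

## 1. Introduction

A network keeps two sites connected after any $k-1$ link failures exactly when it joins them by $k$ edge-disjoint paths. The protection needed usually depends on the pair of sites. Given a graph $G=(V,E)$ with edge costs $c$ and a nonnegative integer $r(u,u')$ for each pair of nodes, the *survivable network design problem* (SNDP) asks for a cheapest subgraph with $r(u,u')$ edge-disjoint paths between $u$ and $u'$, for all pairs. It is also called the generalized Steiner network problem.

Kerivin and Mahjoub [13] solved this problem on series–parallel graphs under two assumptions: the requirements come from node types, that is, $r(u,u')=\min\{r(u),r(u')\}$, and all types are even. In this paper both assumptions are removed. We show that the SNDP on series–parallel graphs is polynomially solvable for every $r$ (Theorem 4). The same holds for the version with multiple copies of edges, integer bounds and binary data (Theorem 6).

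### 1.1. Complexity and exact algorithms

On general graphs the SNDP is NP-hard, and Jain [12] gave a 2-approximation algorithm. On series–parallel graphs, Winter [20] gave a linear time algorithm for node types in $\{0,2\}$, and Raghavan [16] gave one for node types in $\{0,1,2\}$. Chalermsook et al. [4] showed that the rooted problem is fixed-parameter tractable in the treewidth and the largest requirement.

Pairwise requirements are harder. Many pairs may be separated by the same two nodes, and a dynamic program must then remember to which of these nodes each pair is attached. This already happens for $r\in\{0,1\}$, which is the Steiner forest problem. Richey and Parker [17] asked for its complexity on series–parallel graphs in 1986. Bateni, Hajiaghayi and Marx [3] found a polynomial algorithm by representing the exponentially large tables as cut functions. Steiner forest is NP-hard on graphs of treewidth three [3,10], so our theorem does not extend to larger treewidth unless P = NP. We know of no earlier polynomial algorithm on series–parallel graphs even for pairwise requirements in $\{0,1,2\}$.

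### 1.2. Formulation

For $x\in\mathbb Z_+^E$, let $\lambda_x(u,u')$ be the minimum of $x(C)$ over the cuts $C$ separating $u$ and $u'$, with $\lambda_x(u,u)=\infty$. By Menger's theorem, the feasible networks form the set
$$X(G,r)=\{x\in\mathbb Z_+^E:\ \lambda_x(u,u')\ge r(u,u')\text{ for all }u,u'\}.$$
Given integer bounds $0\le b^-\le b^+$ and $c\in\mathbb Q^E$, we consider the problem
$$\min\{cx:\ x\in X(G,r),\ b^-\le x\le b^+\}.\tag{1.1}$$
The SNDP is the case $b^-=0$, $b^+=\mathbf 1$. Lower bounds model the augmentation of an existing network.

### 1.3. The associated polyhedra

Let $P(G,r)$ be the convex hull of $X(G,r)$, and let $\mathrm{SNDP}(G,r)$ be the convex hull of its 0–1 members. Extending [1,7], Kerivin and Mahjoub [13] proved that the cut inequalities and the bounds describe both polyhedra when $G$ is series–parallel and $r$ comes from even node types. For uniform requirements of either parity, Didi Biha and Mahjoub [6] gave a description on these graphs, and Barbato et al. [2] proved that $P(G,r)$ is box-totally dual integral exactly when $G$ is series–parallel.

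With odd requirements the cut relaxation is fractional even on a triangle. We therefore work directly with the integer points and prove a discrete convexity property of $X(G,r)$ (Theorem 3). It implies that $X(G,r)$ is integrally convex in the sense of Favati and Tardella [9]; see [14] for related midpoint properties.

### 1.4. Contents of the paper

Section 2 gives the balancing theorem and the algorithm. Both are derived from claims that are proved in Section 3. Section 4 studies $P(G,r)$ and treats large bounds. Section 5 contains concluding remarks.

Two algorithmic ideas are borrowed. Claim 5 extends the minimum cut representation of [3], and the passage from augmentation to optimization is the cost scaling of [18].

### 1.5. Definitions and notations

Graphs are loopless and may have parallel edges. A *cut* is an edge set $\delta(W)$ with $W\subseteq V$, possibly empty. A *bond* is a minimal nonempty cut, and every cut is a disjoint union of bonds.

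The *sum* $\oplus$ of edge sets is their symmetric difference. Cuts form a vector space over $\mathbb F_2$. In a connected graph, if a sum of cuts separates two nodes, then so does one of its terms. We use freely the inequality $\lambda_x(u,u'')\ge\min\{\lambda_x(u,u'),\lambda_x(u',u'')\}$.

## 2. The SNDP on series–parallel graphs

A graph is *series–parallel* if it has no $K_4$ minor, or equivalently if it has treewidth at most two. Such a graph can be made 2-connected by adding edges, while staying series–parallel [19]. We fix the added edges at value zero. Thus in Sections 2 and 3 we assume that $G$ is 2-connected, where two nodes joined by at least two edges count as 2-connected.

The graph $G$ then arises from two parallel edges by doubling and subdividing edges [8]. Recording these operations gives a tree $T$ whose leaves are the edges of $G$ and whose other vertices have degree three. We call the latter *junctions*, and we call the edges of $T$ *links*.

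Each link divides $E$ into two *pieces* $H$ and $\bar H$. These are connected subgraphs with exactly two common nodes, the *poles* of the link. The other nodes of a piece are *inner*. At a *parallel junction* the three links have the same poles. At a *series junction* their poles are the three pairs from a set of three nodes. A piece $H$ with more than one edge is accordingly the parallel or series composition of two pieces $H_1,H_2$, its *children*.

A *separator* of $H$ is a cut of the graph $H$ separating its poles. Let $\mu_H(x)$ be the least $x$-value of a separator. The poles $s,t$ satisfy $\lambda_x(s,t)=\mu_H(x)+\mu_{\bar H}(x)$. With $\circ$ denoting addition at a parallel junction and minimum at a series junction,
$$\mu_H=\mu_{H_1}\circ\mu_{H_2},\qquad \mu_{\bar H_1}=\mu_{\bar H}\circ\mu_{H_2},\qquad \mu_{\bar H_2}=\mu_{\bar H}\circ\mu_{H_1}.\tag{2.1}$$

A piece $H$ is *$x$-light* if $\mu_H(x)\le\mu_{\bar H}(x)$. By (2.1), lightness passes to both children of a parallel composition, and to a child attaining the minimum in a series composition.

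### 2.1. Structural properties

Let $D$ be a bond, and let $T_D$ consist of the links whose poles it separates. Then $T_D$ has zero or three links at each parallel junction, and zero or two at each series junction. For a link outside $T_D$, the set $D\cap H$ is itself a cut of $G$, so $D$ lies in one of the two pieces. Hence $T_D$ is a tree with leaf set $D$.

Each series junction of $T_D$ has a third link. The piece $B$ behind this link is a *lobe* of $D$. The lobes partition $E\setminus D$. Deleting the junction from $T_D$ divides $D$ into two *sides at $B$*, each of which is a separator of $\bar B$.

Let $G_B$ consist of $B$ and a new edge $e_B$ joining its poles. It has fewer edges than $G$, and it inherits a decomposition tree from $T$. The *trace* $C_B$ of a cut $C$ of $G$ is $C\cap B$, together with $e_B$ if $C$ separates the poles of $B$. It is a cut of $G_B$. Conversely, if $R$ is a separator of $\bar B$, the *lift by $R$* of a cut of $G_B$ is obtained by replacing $e_B$, if present, by $R$. Lifting is a linear map into the cuts of $G$.

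Choose a side $R_B$ at each lobe $B$. Every cut $C$ satisfies
$$C=\varepsilon D\ \oplus\ \bigoplus_B\,(\text{lift of }C_B\text{ by }R_B)\qquad\text{for some }\varepsilon\in\{0,1\},\tag{2.2}$$
because the sum of $C$ and the lifts is a cut contained in $D$.

**Lemma 1.** *Let $y\in\mathbb Z_+^E$ satisfy $y(R_B)\le\min\{y(D\setminus R_B),\mu_B(y)\}$ for every lobe $B$. Then each term on the right of (2.2) has $y$-value at most $y(C)$.*

**Proof.** Let $\mathcal B$ be the set of lobes whose poles are separated by $C$. Restricting (2.2) to $D$ gives
$$\varepsilon D=(C\cap D)\oplus\bigoplus_{B\in\mathcal B}R_B .$$
Since $y(R_B)\le y(C\cap B)$ for $B\in\mathcal B$, we get $y(\varepsilon D)\le y(C)$. For $B\in\mathcal B$, the same identity gives
$$y(R_B)\le y(R_B\oplus\varepsilon D)\le y(C\setminus B),$$
so the lift of $C_B$ has value at most $y(C)$. For the other lobes the lift is $C\cap B$. □

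**Lemma 2.** *Let $H$ be a $y$-light piece with poles $s,t$. Let $W\subseteq V(H)$, with $s\in W$ and $t\notin W$, define a minimum separator of $H$. If $u\in W$, $u'\in V(\bar H)$ and $\lambda_y(u,u')\ge k$, then $\lambda_y(u,s)\ge k$.*

**Proof.** Let $U\subseteq V$ contain $u$ but not $s$. If $t\notin U$, put $U'=U\cap V(H)$, so that $\delta(U')\subseteq\delta(U)$. If $t\in U$, put $U'=U\cap W$, so that
$$y(\delta(U'))\le y(\delta(U)\cap H)+\mu_H(y)\le y(\delta(U)\cap H)+\mu_{\bar H}(y)\le y(\delta(U)).$$
In both cases $U'$ consists of inner nodes of $H$ and contains $u$. It therefore separates $u$ from $u'$, and $y(\delta(U))\ge k$. □

### 2.2. Balancing two networks

**Theorem 3.** *Let $G$ be series–parallel and let $x_1,x_2\in\mathbb Z_+^E$. There are $y_1,y_2\in\mathbb Z_+^E$ such that $y_1+y_2=x_1+x_2$, $\|y_1-y_2\|_\infty\le1$, and*
$$\lambda_{y_j}(u,u')\ge\min\{\lambda_{x_1}(u,u'),\lambda_{x_2}(u,u')\}\qquad\text{for all }u,u'\in V\text{ and }j=1,2.$$

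**Proof.** For $F\subseteq E$ put $v(F)=(x_1(F),x_2(F))$, and call $w(F)=x_1(F)+x_2(F)$ the *weight* of $F$. Let $L$ be the least weight of a nonempty cut.

Let $\hat v(F)$ be the pair of integers with sum $w(F)$ whose entries differ by at most one. When $w(F)$ is odd, its larger entry is placed in the same position as that of $v(F)$.

A permutation $\sigma$ of $\{1,2\}$ acts on pairs by $(\sigma a)_j=a_{\sigma(j)}$. A *switching* assigns a permutation $\sigma_e$ to each edge. It defines $y_1,y_2$ by
$$(y_1(e),y_2(e))=\sigma_e\hat v(e).$$
These vectors have the first two required properties.

Let $Z_k$ be the space spanned by the cuts $C$ with $\min\{x_1(C),x_2(C)\}<k$. A switching is *safe* if, for all $j$ and all $k\ge1$, every cut with $y_j(C)<k$ belongs to $Z_k$.

We find a safe switching by induction, which requires some additional properties. For a given integer $h\ge1$, we use the following terms.

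- An edge $e$ is *large* if $v(e)\ge(h,h)$.
- A cut $C$ is *$j$-coherent* if there is an index $i$ such that $x_i(C)\le2h$ and $\sigma_e(j)=i$ for every large edge $e\in C$.
- A cut $C$ is *twisted* if, for some piece $H$, the sets $C\cap H$ and $C\cap\bar H$ both have weight $2h+1$ and $\hat v(C\cap H)\ne\hat v(C\cap\bar H)$.

**Claim 1.** *Let $h\ge1$ and $L\ge4h$. There is a safe switching with the following properties for $j=1,2$.*

(a) *Every nonempty cut satisfies $y_j(C)\ge2h$.*

(b) *Suppose that each nonempty cut of weight less than $4h+2$ has weight $4h+1$ and contains an edge with $v(e)=(h,h)$. Then every cut with $y_j(C)\le2h$ is a sum of $j$-coherent cuts.*

(c) *Suppose that $L\ge4h+2$ and no cut is twisted. If $w(e)=2h+1$ and $y_j(e)=h+1$, then every cut containing $e$ satisfies $y_j(C)\ge2h+2$.*

**Claim 2.** *For any value of $L$, there is a safe switching with the following properties for $j=1,2$.*

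(d) *The switching is constant on every bond $C$ with $y_j(C)=0$.*

(e) *If $w(e)=x_i(e)=y_j(e)=1$ and $e$ lies on a cycle in the support of $x_i$, then $e$ lies on a cycle in the support of $y_j$.*

Take a safe switching, as given by Claim 2. If a cut with $y_j(C)<k$ separates $u$ and $u'$, then so does one of the cuts spanning $Z_k$. Hence $\lambda_{x_i}(u,u')<k$ for some $i$. □

### 2.3. The algorithm

**Theorem 4.** *On series–parallel graphs, problem (1.1) can be solved in time polynomial in the input size and in $\Delta=\|b^+-b^-\|_\infty$. In particular, the SNDP with arbitrary pairwise requirements is polynomially solvable on these graphs.*

**Proof.** The problem is feasible exactly when $b^+$ is a solution. We may assume that $c$ is integral.

It suffices to find, for any nonoptimal solution $x$, a cheaper solution. Indeed, one can then optimize the costs $\lfloor c/2^i\rfloor$ for decreasing $i$, starting with $2^i>\|c\|_\infty$. Each phase begins within $\Delta|E|$ of its optimum, so it needs at most $\Delta|E|$ improvements.

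Let $x$ be a nonoptimal solution. For the analysis, fix a cheaper solution $y$ with $\|y-x\|_1$ minimum. Theorem 3 forces $y$ to be close to $x$.

**Claim 3.** *Every $y$-light piece $J$ satisfies $\mu_J(x)\le\mu_J(y)+4$.*

*Labellings.* We describe solutions by local data on $T$. By adding parallel edges fixed at zero, we may assume from the outset that $G$ has distinct zero edges $e_0$ and $e_u$ ($u\in V$), with $e_u$ incident with $u$. Root $T$ at $e_0$, and let $H_\tau$ be the piece below the link $\tau$.

A *demand* is a pair $p=\{u,u'\}$ with $r(p)>0$. It *uses* the links of the path of $T$ from $e_u$ to $e_{u'}$. A *routing* at $\tau$ sends each demand using $\tau$ to one of the poles of $\tau$. A *state* of $\tau$ is a triple $(\mu,\nu,\rho)$, where $\rho$ is a routing and $\mu,\nu$ are integers with
$$\mu_{H_\tau}(b^-)\le\mu\le\mu_{H_\tau}(b^+),\qquad \mu_{\bar H_\tau}(b^-)\le\nu\le\mu_{\bar H_\tau}(b^+).\tag{2.3}$$
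Each range has at most $\Delta|E|+1$ elements. The *level* of the state is $\mu+\nu$.

A *labelling* gives every link $\tau$ a state $(\mu_\tau,\nu_\tau,\rho_\tau)$, subject to three conditions.

(L1) At a junction with upper link $\tau$ and lower links $\tau_1,\tau_2$, we have $\mu_\tau=\mu_{\tau_1}\circ\mu_{\tau_2}$, $\nu_{\tau_1}=\nu_\tau\circ\mu_{\tau_2}$ and $\nu_{\tau_2}=\nu_\tau\circ\mu_{\tau_1}$.

(L2) If two links at a junction send a demand $p$ to different nodes, then a link at that junction having these nodes as poles has level at least $r(p)$.

(L3) If the link at the leaf $e_u$ sends a demand $p$ to the pole other than $u$, then its level is at least $r(p)$.

A labelling defines a vector $z$ within the bounds: for $e\ne e_0$, $z(e)$ is the number $\mu$ on the link of $e$. Its *cost* is $cz$. By (2.1) and (L1), the level of each link is the $z$-connectivity of its poles. Following a demand along its path, (L2) and (L3) show that $z\in X(G,r)$.

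At a parallel junction the three levels are equal. At a series junction, if the numbers $\nu_\tau,\mu_{\tau_1},\mu_{\tau_2}$ in increasing order are $n_1,n_2,n_3$, then the corresponding links have levels $n_1+n_2$, $n_1+n_2$ and $n_1+n_3$. Thus, among the poles at a junction, being equal or being the poles of a link of level at least $r(p)$ is an equivalence relation. It follows that (L2) and (L3) do not depend on where a link sends a demand whose requirement is at most its level. We identify states that differ only on such demands.

A routing $\rho$ at $\tau$ is *correct* if $\lambda_y(u,\rho(p))\ge r(p)$ for every demand $p$ using $\tau$ and every $u\in p$. Lemma 2, applied to a $y$-light piece of $\tau$, shows that a correct routing exists. Together with the numbers $\mu_{H_\tau}(y)$ and $\mu_{\bar H_\tau}(y)$, all correct routings give the same state. These states form a labelling that defines $y$.

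*Admissible labellings.* The *canonical routing* of a link at a series junction sends each demand to the pole shared with the other link that the demand uses at this junction. The next claim reduces the number of routings that matter.

**Claim 4.** *From $x$ alone one can compute in polynomial time, for each link $\tau$, a nonempty list $\mathcal L_\tau$ of $O(|E|)$ routings with the following property. If the poles of $\tau$ have $y$-connectivity at least $16$, then $\mathcal L_\tau$ contains a correct routing.*

Add to $\mathcal L_\tau$ the canonical routings of $\tau$, of which there are at most two. A labelling is *admissible* if it also satisfies the following conditions.

(L4) Every link $\tau$ of level at least $16$ has its routing in $\mathcal L_\tau$.

(L5) At each series junction one link is *marked*. It corresponds to a largest number among $\nu_\tau,\mu_{\tau_1},\mu_{\tau_2}$, and it carries its canonical routing at that junction.

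The labelling of $y$ is admissible. Condition (L4) is Claim 4. For (L5), mark a link with a largest number; it has the largest level at the junction. Let $p$ use this link and a second one, and take correct routings on both. If neither sends $p$ to their common pole, they send it to the two poles of the third link. That link then has level at least $r(p)$, and so has the marked link. In every case the common pole is a correct choice for $p$.

**Claim 5.** *A cheapest admissible labelling, if there is one, can be found in time polynomial in the input size and $\Delta$.*

This labelling defines a solution $z$ with $cz\le cy<cx$, as required. □

## 3. Proofs of the claims

### 3.1. Proof of Claim 1

We use induction on $|E|$. The argument includes the case $|E|=2$, in which there are no lobes. Property (a) for a larger value of $h$ implies (a), (b) and (c) for $h$. We may therefore assume that $4h\le L\le4h+3$.

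**Step 1: rounding a minimum cut.** Choose a nonempty cut $D$ of weight $L$, twisted if possible. Since $L>0$, it is a bond. We divide $D$ into two or three *parts*.

If a link of $T_D$ divides $D$ into two sets of equal weight, we speak of a *tie*. These sets are the parts, and we root $T_D$ at that link. If $D$ is twisted, we choose a link witnessing this.

If there is no tie, direct every link of $T_D$ towards its heavier side and take a sink. The sink cannot be a series junction.

- If it is a parallel junction, we root $T_D$ there. The parts are the three sets it determines, each of weight less than $L/2$.
- If it is a leaf $e$, then $w(e)>L/2$. We root $T_D$ at the link of $e$, and the parts are $\{e\}$ and $D\setminus\{e\}$.

A *branch* is a part, or the set of edges of $D$ below a link of the rooted tree. Every branch with at least two edges is the disjoint union of two child branches. For a lobe $B$, let $D_B$ be its side away from the root. This is a branch of weight at most $L/2$.

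We now give each branch $F$ a permutation $\sigma_F$, beginning with the parts. In a tie, both parts get the identity. Otherwise the parts of even weight get the identity, and the remaining permutations are chosen so that:

- the pairs $\sigma_F\hat v(F)$ of the parts add up to $\hat v(D)$;
- if $L=4h+3$, then for each part $F$ of weight $2h+1$, the pair $\sigma_F\hat v(F)$ has its larger entry in the same position as $\hat v(D)$.

The two conditions are compatible. If one part has weight $2h+1$, the others have even total weight. If two do, the third has weight one.

Proceed downwards. If $F$ has children $F',F''$, choose their permutations so that
$$\sigma_{F'}\hat v(F')+\sigma_{F''}\hat v(F'')=\sigma_F\hat v(F),$$
taking $\sigma_{F'}=\sigma_{F''}=\sigma_F$ whenever this works. A choice exists: two children of odd weight are rounded in opposite ways, and a single odd child is rounded like $F$.

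This defines the switching on $D$, and $(y_1(F),y_2(F))=\sigma_F\hat v(F)$ for every branch. We record four facts.

**(D1)** *If a branch $F$ of weight at most $2h+1$ contains a large edge, then $\sigma_e=\sigma_F$ for all $e\in F$.*

Indeed, $\hat v=v$ on all subsets of $F$, so the permutation is always inherited.

**(D2)** *Either $(y_1(D),y_2(D))=\hat v(D)$, or there is a tie with $L=4h+2$ and, for one index $i$, we have $y_i(D)=2h$ and $x_i(D)\le2h$. In particular, $y_j(D)\ge2h$ and $y_j(D)\ge\min\{x_1(D),x_2(D)\}$ for both $j$.*

The second alternative occurs precisely when the two parts of a tie have odd weight and the same pair $\hat v$.

**(D3)** *Suppose that $L\ge4h+2$ and $D$ is not twisted. If a branch $F$ has $w(F)=2h+1$ and $y_j(F)=h+1$, then $y_j(D)=2h+2$.*

If $L=4h+2$, the existence of $F$ gives a tie. For both possible values of $L$, the part containing $F$ thus has weight $2h+1$, and it differs from $F$ only by edges of weight zero. The assertion follows from the choice made for the parts.

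**(D4)** *Under the hypothesis of* (b), *if $y_j(D)=2h$, then $D$ is $j$-coherent.*

Since $L\ge4h+1$, (D2) gives $x_j(D)\le2h$. It remains to see that the large edges of $D$ get the identity. If $L\ge4h+2$, there is a tie by (D2), and (D1) applies to both parts.

If $L=4h+1$, then $D$ contains an edge with $v(e)=(h,h)$. Its part has weight exactly $2h$, so $\sigma_e$ is the identity by (D1). If $D$ has a second large edge, then $\hat v=v$ on all subsets of $D$ and exactly one part has odd weight. In that case the construction uses the identity throughout.

**Step 2: rounding the lobes.** Call a lobe $B$ *exceptional* if $D$ is twisted and $w(D_B)=2h+1$, and *ordinary* otherwise.

- If $B$ is ordinary, put $v(e_B)=v(D_B)$ and $R_B^1=R_B^2=D_B$.
- If $B$ is exceptional, put $v(e_B)=(h,h)$. Its two sides agree with the two parts up to edges of weight zero, so $\sigma_{D_B}$ is the identity. Let $R_B^j$ be the side of $y_j$-value $h$. Then $x_j(R_B^j)\le h$.

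In both cases,
$$x_i(R_B^i)\le x_i(e_B)\qquad(i=1,2).\tag{3.1}$$

For an ordinary lobe, lifting preserves $v$. For an exceptional lobe, $L=4h+2$, and lifting increases the weight by one exactly for the cuts containing $e_B$. Hence every nonempty cut of $G_B$ has weight at least $4h$.

The hypothesis of (b) passes from $G$ to $G_B$. For exceptional lobes this follows from the last observation. For an ordinary lobe, a nonempty cut of weight below $4h+2$ lifts to a cut of weight $4h+1$ containing an edge with $v(e)=(h,h)$. If that edge lies in $D_B$, then $w(D_B)\le2h$ forces $v(e_B)=(h,h)$.

The hypothesis of (c) also passes to $G_B$. Under it all lobes are ordinary, and a twisted cut would lift to a twisted cut.

Apply the induction hypothesis to each $G_B$. Exchanging the names of $y_1$ and $y_2$ in $G_B$ composes every $\sigma_e$ with the transposition and preserves all the properties. We may therefore assume that $\sigma_{e_B}=\sigma_{D_B}$. These switchings complete the switching of $G$, and $y_j(e_B)=y_j(R_B^j)$.

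We check that Lemma 1 applies to $y_j$ and the sides $R_B^j$. If $y_j(R_B^j)\le h$, its conditions follow from (D2) and from (a) in $G_B$. Otherwise $B$ is ordinary, $w(D_B)=2h+1$ and $y_j(D_B)=h+1$. Then $L\ge4h+2$ and $D$ is not twisted, so no cut is twisted. The conditions now follow from (D3) and from (c) in $G_B$, applied to $e_B$.

Consequently every cut $C$ is the sum of the lifts of its traces by the sides $R_B^j$ and of $\varepsilon D$, where
$$y_j(C_B)\le y_j(C)\quad\text{for all }B,\qquad y_j(\varepsilon D)\le y_j(C).\tag{3.2}$$

**Step 3: verification.**

*Property* (a). A nonempty cut has a nonempty term in this sum. Apply (3.2), together with (D2) or induction.

*Property* (b). By (3.2), (D4) and induction, it suffices to show that a $j$-coherent cut of $G_B$, with index $i$, lifts by $R_B^j$ to a $j$-coherent cut. We may assume that it contains $e_B$.

If $B$ is ordinary, the $x_i$-value is unchanged. If moreover $D_B$ contains a large edge $e$, then $e_B$ is large and $\sigma_e=\sigma_{e_B}$ by (D1). Hence $\sigma_e(j)=i$.

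If $B$ is exceptional, then $e_B$ is large and has the identity permutation, so $i=j$. By (3.1) the lift does not increase the $x_j$-value. By (D1) all large edges of $D$ have the identity permutation.

*Property* (c). Suppose that $e\in C$ and $y_j(C)\le2h+1$. If $e$ lies in a lobe $B$, then $C_B$ contradicts (c) in $G_B$. If $e\in D$, then (D3) and (3.2) give $\varepsilon=0$. So $e\in D_B$ and $e_B\in C_B$ for some lobe $B$. As $w(D_B)\le2h+1$, we have $w(e_B)=2h+1$ and $y_j(e_B)=h+1$. Again $C_B$ contradicts (c) in $G_B$.

*Safety.* Let $C$ be a nonempty cut with $y_j(C)<k$. By (a), $k\ge2h+1$. If $D$ is twisted and $k=2h+1$, then (b) applies and gives $C\in Z_k$.

In the remaining cases we show that each term of the sum lies in $Z_k$. For $\varepsilon D$, use (3.2) and (D2). By (3.2) and induction, each trace $C_B$ is a sum of cuts $C'$ of $G_B$ with $x_i(C')<k$ for some $i$. By (3.1), the lift of $C'$ by $R_B^i$ belongs to $Z_k$. Its lift by $R_B^j$ can be different only if $B$ is exceptional, and the difference is then $D$. In that case $k\ge2h+2$, so $w(D)<2k$ and $D\in Z_k$. □

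### 3.2. Proof of Claim 2

We again use induction on $|E|$. If $L\ge4$, apply Claim 1 with $h=1$. All nonempty cuts then have $y_j$-value at least two, which gives (d) and (e).

Suppose that $L\le3$, and let $D$ be a bond of weight $L$. Give its edges the identity permutation. Each lobe $B$ has a side $D_B$ of weight at most one. Put
$$x_i(e_B)=\mu_{\bar B}(x_i)\qquad(i=1,2),$$
so that $x_i(e_B)\le x_i(D_B)$. Take a switching of $G_B$ by induction, normalized so that $\sigma_{e_B}$ is the identity. Since $w(e_B)\le1$, we have $y_j(e_B)=x_j(e_B)$. We shall use the fact that $\hat v(e)_i=0$ implies $x_i(e)=0$.

First we show that
$$\mu_B(x_j)\ge1\quad\Longrightarrow\quad\mu_B(y_j)\ge1.\tag{3.3}$$
If $x_j(e_B)=1$, this is (e) in $G_B$. If $x_j(e_B)=0$ and $\mu_B(y_j)=0$, then $e_B$ lies in a bond of $G_B$ of $y_j$-value zero. By (d) the switching is the identity on that bond. So the bond has $x_j$-value zero, and $\mu_B(x_j)=0$.

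Consider a path in the support of $x_j$ whose ends are not inner nodes of lobes. It consists of edges of $D$ and of paths joining the poles of lobes. By (3.3) it can be replaced by a walk in the support of $y_j$ that uses the same edges of $D$ and the same lobes. This proves (e) for $e\in D$, where necessarily $i=j$. Applied to a path in $\bar B$ between the poles of $B$, it also proves
$$\mu_{\bar B}(y_j)\ge y_j(e_B),\qquad\text{and hence}\qquad y_j(C_B)\le y_j(C)\ \text{ for every cut }C.\tag{3.4}$$

For (e) with $e\in B$, note that the given cycle yields a cycle through $e$ in the support of $x_i$ in $G_B$. Apply induction, and use (3.4) to replace $e_B$ by a path if necessary.

For (d), let $C$ be a bond with $y_j(C)=0$. If $C$ lies in a lobe, apply induction. Otherwise no nonempty cut of $G$ is contained in any $C\cap B$. Each nonempty trace $C_B$ is then a bond of $G_B$ containing $e_B$. It has $y_j$-value zero by (3.4), so the switching is the identity on it. Thus the switching is the identity on $C$.

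Property (d) shows that every bond of $y_j$-value zero has value zero for $x_1$ or for $x_2$. This is safety for $k=1$.

Let $k\ge2$ and $y_j(C)<k$. Use (2.2) with the sides $D_B$. We have $D\in Z_k$, since $w(D)\le3$. By (3.4) and induction, each $C_B$ is a sum of cuts $C'$ with $x_i(C')<k$ for some $i$.

For such a cut $C'$, let $R$ be an $x_i$-minimum separator of $\bar B$, chosen equal to $D_B$ if possible. The lift of $C'$ by $R$ has $x_i$-value less than $k$. The cut $R\oplus D_B$ has $x_i$-value at most one. Hence the lift of $C'$ by $D_B$ belongs to $Z_k$, and so does $C$. □

### 3.3. Proof of Claim 3

Suppose that $y_1,y_2\in X(G,r)$ satisfy $y_1+y_2=x+y$ and $\|y_1-y_2\|_\infty\le1$. Both vectors lie coordinatewise between $x$ and $y$, and one of them is cheaper than $x$. The choice of $y$ then gives
$$\{y_1,y_2\}=\{x,y\}.\tag{3.5}$$
In particular, Theorem 3 implies $\|x-y\|_\infty\le1$.

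Put $m_H=\min\{\mu_H,\mu_{\bar H}\}$. We next show that
$$|m_H(x)-m_H(y)|\le1\qquad\text{for every piece }H.\tag{3.6}$$
Split a pole $s$ of $H$ into two nodes $s,s'$, incident with $\bar H$ and $H$ respectively, and join them by a new edge $f$. The resulting graph is series–parallel. For a large integer $N$, put
$$x(f)=N-m_H(x),\qquad y(f)=N-m_H(y).$$
Both extended vectors satisfy the requirements $r$, and both give the pair $s,s'$ connectivity $N$.

Apply Theorem 3 to them. The restrictions of the resulting vectors to $E$ belong to $X(G,r)$, so they are $x$ and $y$ by (3.5). To give $s,s'$ connectivity $N$, their values on $f$ must be at least $x(f)$ and $y(f)$ respectively. The sum on $f$ is preserved, so equality holds. Thus $|x(f)-y(f)|\le1$, which is (3.6).

Let $J$ be $y$-light. If it is also $x$-light, the claim follows from (3.6). Otherwise we prove, by induction on $|J|$, that
$$\mu_J(x)+\mu_{\bar J}(x)\le2\mu_J(y)+3.\tag{3.7}$$
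By (3.6), $\mu_{\bar J}(x)\le\mu_J(y)+1$. If $J$ is a single edge, or a parallel composition of two $x$-light pieces, then $\mu_J(x)\le\mu_J(y)+2$, and (3.7) follows.

If $J$ is a parallel composition with a child that is not $x$-light, apply induction to that child. It has the same poles and no larger value $\mu(y)$.

If $J$ is a series composition, take a child $J'$ with $\mu_{J'}(y)=\mu_J(y)$. It is $y$-light, and (2.1) gives
$$\mu_{J'}(x)\ge\mu_J(x)>\mu_{\bar J}(x)=\mu_{\bar J'}(x).$$
So induction applies to $J'$ and yields (3.7).

Finally, (3.6) gives $\mu_{\bar J}(x)\ge\mu_J(y)-1$. Subtracting this from (3.7) proves the claim. □

### 3.4. Proof of Claim 4

Define an $x$-minimum separator $C_x(J)$ of every piece $J$ recursively. For a single edge it is that edge. For a parallel composition it is the union of the separators of the children. For a series composition it is the separator of a child attaining the minimum. Define $C_y(J)$ in the same way.

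Let $J$ be a piece $H$ or a descendant of $H$. Let $C_x(H,J)$ be the union of $C_x(J)$ and the sets $C_x(J')$, where $J'$ ranges over the children left aside at parallel compositions on the way down from $H$ to $J$. This is a separator of $H$.

A separator of a piece $H$ of $\tau$ gives a routing at $\tau$: a demand with an end $u$ such that $e_u\in H$ is sent to the pole on the same shore as $u$. Let $\mathcal L_\tau$ consist of the routings given by all $C_x(H,J)$, for both pieces $H$ of $\tau$.

Suppose that the poles of $\tau$ have $y$-connectivity $\ell\ge16$, and let $H$ be a $y$-light piece of $\tau$. By Lemma 2, $C_y(H)$ gives a correct routing. Let $\mathcal J$ be the family of pieces visited in the recursive definition of $C_y(H)$; at a series composition only the chosen child is visited. All members of $\mathcal J$ are $y$-light. Call a member $J$ *small* if $\mu_J(y)\le\ell/4$.

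Call a set $W$ of inner nodes of $H$ *negligible* if $x(\delta(W))\le\ell$. We claim that, for small $J$, the set $C_x(J)\oplus C_y(J)$ is a sum of cuts of negligible sets.

This is clear for a single edge, and it follows by induction for a parallel composition. For a series composition with child $J'\in\mathcal J$, the sum $C_x(J)\oplus C_x(J')$ of two separators of $J$ is the cut of a set of inner nodes. By Claim 3, its $x$-value is at most
$$2\mu_{J'}(x)\le\ell/2+8\le\ell.$$
Since $C_y(J)=C_y(J')$, induction completes the argument.

The values $\mu_J(y)$ of disjoint members of $\mathcal J$ add up to at most $\mu_H(y)\le\ell/2$. Hence the members that are not small form a chain. Let $J^*$ be the least one, or $H$ if there is none. Then $J^*$ is small, or a single edge, or a parallel composition of two small members. All children left aside at parallel compositions between $H$ and $J^*$ are small.

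Therefore $C_x(H,J^*)\oplus C_y(H)$ is a sum of cuts of negligible sets. The shores of these two separators thus differ by the symmetric difference of those sets.

Let $p=\{u,u'\}$ use $\tau$, with $e_u\in H$ and $r(p)>\ell$. The node $u'$ is not an inner node of $H$. Since $x$ is feasible, no negligible set contains $u$. So the two separators send $p$ to the same pole. For demands with $r(p)\le\ell$, either pole is correct. Hence $C_x(H,J^*)$ gives a correct routing. □

### 3.5. Proof of Claim 5

For a state of $\tau$, let $\Phi_\tau(\mu,\nu,\rho)$ be the least cost, on $H_\tau$, of an admissible labelling of $\tau$ and the links below it that gives $\tau$ this state. Only the junctions and leaves below $\tau$ impose conditions here. The value is $\infty$ if there is no such labelling or if (2.3) fails.

Call a state *listed* if its routing lies in $\mathcal L_\tau$. We compute $\Phi$ for all listed states, from the leaves upwards. At a leaf this is immediate. No demand uses the link at $e_0$, so all its states are listed, and their least value is the answer.

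Links of level at most $15$ may have unlisted states. We handle these by *closure programs*. Such a program minimizes a linear function of 0–1 variables, subject to constraints that fix a variable or bound one variable by another. It is solvable by a minimum cut computation [15].

**Representation of a low level.** *Fix a link $\tau$ with poles $s,t$ and numbers $\mu,\nu$ satisfying (2.3), with $\ell=\mu+\nu\le15$. Call a demand high if $r(p)>\ell$. Suppose that $\Phi$ is known for the listed states at and below $\tau$. Then one can construct in polynomial time a family of closure programs, each with a variable $\chi_u$ for every $e_u\in H_\tau$, with the following property. For every $\rho$, the value $\Phi_\tau(\mu,\nu,\rho)$ is the least optimum of these programs under the additional conditions*
$$\chi_u=1\ \text{ if }\rho(p)=s,\qquad \chi_u=0\ \text{ if }\rho(p)=t,\tag{3.8}$$
*for all high demands $p$ using $\tau$, where $u$ is the end of $p$ with $e_u\in H_\tau$.*

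We first finish the proof using this representation. Consider a listed state of a link $\tau$ with lower links $\tau_1,\tau_2$. Enumerate the following choices:

- the numbers on $\tau_1,\tau_2$, subject to (L1);
- the mark, if the junction is a series junction, subject to (L5);
- a listed routing for each $\tau_i$ that is marked or has level at least $16$, canonical if $\tau_i$ is marked.

Call the remaining lower links *open*. For a demand using no open link, (L2) can be checked directly. For a demand using exactly one, (L2) restricts its pole on that link to a known subset.

If both lower links are open, they have the same level. Name their poles so that they share the pole $s$. For a high demand using both, (L2) says that both links send it to $s$ or neither does, and it may forbid the second option.

All these conditions are closure constraints on the variables $\chi_u$. We add them to one program for each open link and sum the objectives, using the known values of $\Phi$ for the other lower links. The minimum over the polynomially many choices is the required value. A labelling attaining it is recovered by retracing the choices.

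It remains to prove the representation.

*Bands.* Name the poles $s_\pi,t_\pi$ of the links $\pi$ at or below $\tau$ consistently, starting from $s_\tau=s$ and $t_\tau=t$. Parallel junctions preserve the names. At a series junction below $\pi$, number the lower links so that
$$s_{\pi_1}=s_\pi,\qquad t_{\pi_1}=s_{\pi_2},\qquad t_{\pi_2}=t_\pi.$$

An admissible labelling with its marks determines a set of links, its *band*. The band contains $\tau$. For each link $\pi$ in it, look at the lower end of $\pi$.

- At a parallel junction, both lower links belong to the band.
- At a series junction where a lower link is marked, that link is *hanging*, and the other lower link belongs to the band.
- At a leaf, or at a series junction where $\pi$ is marked, the band stops. We then call $\pi$ *final*.

By (L1) and (L5), all links of the band have level $\ell$, and $\mu_\pi$ is the sum of the numbers $\mu$ on the final links at or below $\pi$. For a hanging link below $\pi$, the numerical conditions amount to the following: its number $\nu$ is $\min\{\mu_\pi,\nu_\pi\}$, and its level is at least $\ell$.

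The numbers $\mu_\pi$ on the final links add up to $\mu\le15$. We guess the final links with positive numbers, together with these numbers. There are $O(|E|^{15})$ guesses, and we build one program for each. A guess determines $\mu_\pi$ and $\nu_\pi=\ell-\mu_\pi$ for every link that may belong to the band.

Introduce variables $\alpha_\pi\ge\beta_\pi$, with $\alpha_\tau=1$ and $\beta_\tau=0$. At a parallel junction, the three links have equal $\alpha$ and equal $\beta$. At a series junction impose
$$\alpha_\pi=\alpha_{\pi_1}\ge\beta_{\pi_1}\ge\alpha_{\pi_2}\ge\beta_{\pi_2}=\beta_\pi.$$
The solutions correspond exactly to the possible shapes of a band, with $\pi$ in the band when $\alpha_\pi-\beta_\pi=1$. The indicator that $\pi$ is final is $\alpha_\pi-\beta_\pi$ at a leaf, and $\beta_{\pi_1}-\alpha_{\pi_2}$ at a series junction. We force the guessed links to be final by fixing these variables.

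If $\pi$ is the link of $e_u$, put $\chi_u=\alpha_\pi$ when $u=s_\pi$, and $\chi_u=\beta_\pi$ when $u=t_\pi$. Then $\beta_\pi\le\chi_u\le\alpha_\pi$ for every link $\pi$ between $e_u$ and $\tau$, including $\tau$.

*Routings.* Demands that are not high impose no conditions on the band. For high demands, (L2), (L3) and (L5) force rule (3.8), with $s_\pi,t_\pi$ in place of $s,t$, on every band link $\pi$. This is immediate for final links, and it propagates upwards through parallel junctions.

Consider a series junction with $\pi_1$ hanging and $\pi_2$ in the band; the other case is symmetric. The link $\pi_1$ has its canonical routing, while $\pi$ and $\pi_2$ have level $\ell$. For a high demand $p$ using $\pi$, condition (L2) is exactly the following.

- If $p$ uses $\pi_1$, then $\pi$ sends it to $s_\pi$. Here $\chi_u=1$.
- If $\pi_2$ sends $p$ to $t_{\pi_2}$, then $\pi$ sends it to $t_\pi$.
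- If $\pi_2$ sends $p$ to $s_{\pi_2}$, then $\pi$ sends it to $s_\pi$, and the level of $\pi_1$ is at least $r(p)$.

So rule (3.8) propagates here too, and it leaves a lower bound on the level of the hanging link.

There remain the high demands $\{u,u'\}$ that use both lower links of a junction, with $e_u$ below $\pi_1$ and $e_{u'}$ below $\pi_2$. For these we impose
$$\chi_u=\chi_{u'}\ \text{ at a parallel junction},\qquad \chi_u=\beta_{\pi_1},\ \ \chi_{u'}=\alpha_{\pi_2}\ \text{ at a series junction}.$$
If one of the lower links is in the band, these equations express (L2). Otherwise they hold automatically.

*Costs.* A final link at a leaf $e$ costs $c(e)\mu_\pi$, or $\infty$ if $\mu_\pi$ violates the bounds. Any other final link costs the known value of $\Phi_\pi$ at $\mu_\pi,\nu_\pi$ and the canonical routing of its lower junction. We multiply this cost by the indicator that $\pi$ is final. If the cost is infinite, we instead set the indicator to zero, which equates two variables.

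For a possible hanging link $\pi_1$, let $\Psi(k)$ be the least value of $\Phi_{\pi_1}$ over the states with the canonical routing of its upper junction, second number $\min\{\mu_\pi,\nu_\pi\}$, and level at least $k$. The function $\Psi$ is known and nondecreasing. If $\pi_2$ is in the band, we must pay $\Psi(k)$, where $k$ is the maximum of $\ell$ and the requirements of the high demands that use $\pi$ and $\pi_2$ and have $\chi_u=1$ at their end below $\pi_2$.

Let $k_0=\ell$, and let $k_1<\dots<k_n$ be the requirements of the high demands using $\pi$ and $\pi_2$. Put $\eta_0=\alpha_{\pi_2}$. For $i\ge1$ introduce a variable $\eta_i$, with $\eta_i\ge\chi_u$ for each of these demands of requirement at least $k_i$. Add to the objective
$$\Psi(k_0)(\eta_0-\beta_{\pi_2})+\sum_{i=1}^n\bigl(\Psi(k_i)-\Psi(k_{i-1})\bigr)(\eta_i-\beta_{\pi_2}).\tag{3.9}$$
Whenever $\Psi(k_i)=\infty$, omit the corresponding term and impose $\eta_i\le\beta_{\pi_2}$.

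The coefficients for $i\ge1$ are nonnegative, so each such $\eta_i$ may be taken equal to the maximum of its variables $\chi_u$. Then (3.9) equals the required value $\Psi(k)$ if $\pi_2$ is in the band, and zero otherwise. A possible hanging link $\pi_2$ is treated symmetrically, with the roles of 0 and 1 exchanged.

Every admissible labelling thus gives a solution of one of the programs, of no greater cost. Conversely, a solution specifies a band and its states. Attaching optimal labellings at the final and hanging links gives an admissible labelling of no greater cost. The ranges (2.3) hold along the band because they hold at $\tau$ and at the attached links, and the operations in (2.1) are monotone. This proves the representation, and the claim. □

## 4. The polyhedron $P(G,r)$

In this section $G$ is connected, and $r_{\max}$ is the largest requirement. The set $X(G,r)$ is closed upwards, and its minimal members have entries at most $r_{\max}$. Hence $P(G,r)$ is the sum of an integral polytope in $[0,r_{\max}]^E$ and the nonnegative orthant. In particular, its facets have polynomial encoding length. Its integer points satisfy the cut inequalities, so they are exactly the members of $X(G,r)$.

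Following [5], a polyhedron is *box-integer* if its intersection with every box with integer bounds is integral.

**Theorem 5.** *For a connected graph $G$, the following are equivalent.*

(i) *$G$ is series–parallel.*

(ii) *The conclusion of Theorem 3 holds for all $x_1,x_2\in\mathbb Z_+^E$.*

(iii) *$P(G,r)$ is box-integer for every pairwise requirement function $r$.*

*In particular, $\mathrm{SNDP}(G,r)=P(G,r)\cap[0,1]^E$ when $G$ is series–parallel.*

**Proof.** Theorem 3 shows that (i) implies (ii).

Assume (ii), and let $q$ be a rational point of $P(G,r)$. Write $q$ as the average of $N$ members $z_1,\dots,z_N$ of $X(G,r)$. For this $N$, choose them with $\sum_i\|z_i\|_2^2$ minimum. If two of them differed by at least two in some coordinate, balancing them would decrease this sum. Hence $\lfloor q\rfloor\le z_i\le\lceil q\rceil$ for all $i$. Every integer box containing $q$ therefore contains all the $z_i$, which proves (iii).

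Finally, suppose that $G$ has a $K_4$ minor. Partition $V$ into four connected, pairwise adjacent sets, with representatives $s,t,u,u'$. Choose one edge between each two sets, and name it after their representatives. Fix the edges inside the sets at value two, and all other unchosen edges at zero. Let $r(s,t)=2$ and $r(u,u')=1$, with no other requirements.

One solution has value one on $su,ut,su',u't$ and zero on $st,uu'$. Another has value two on $st$, one on $uu'$, and zero on the other four edges. Their midpoint has value one on $st$ and $1/2$ on the other five chosen edges.

Consider the smallest integer box containing this midpoint. An integer solution in it contains a path between the sets of $s$ and $t$ among those five edges. If it used only two of the five, the set of $u$ or of $u'$ would be isolated. So every such solution has total value at least three on these edges, while the midpoint has $5/2$. Thus (iii) fails. □

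We now remove the dependence on $\Delta$ from Theorem 4. We use the following theorem of Grötschel, Lovász and Schrijver [11, Chapter 6]. For a rational polytope defined by inequalities of known polynomial encoding length, a polynomial separation algorithm yields a polynomial algorithm that finds an optimal vertex or detects emptiness.

**Theorem 6.** *For connected series–parallel graphs and arbitrary pairwise requirements, the separation problem for $P(G,r)$ is solvable in polynomial time. Problem (1.1) is solvable in polynomial time on all series–parallel graphs. Here $r$, $b^-$, $b^+$ and $c$ are encoded in binary.*

**Proof.** Write $P=P(G,r)$. For a rational vector $q\ge0$, let
$$Q_q=\{z:\ \lfloor q\rfloor-\mathbf 1\le z\le\lceil q\rceil+2\cdot\mathbf 1\},\qquad X_q=X(G,r)\cap Q_q.$$
Theorem 5 gives $P\cap Q_q=\operatorname{conv}X_q$. Theorem 4 allows us to optimize over $X_q$ in polynomial time. If $X_q$ is empty, then $q\notin P$. Otherwise consider the linear program
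$$\theta(q)=\max\{\beta-aq:\ a\ge0,\ a\mathbf 1=1,\ \beta\ge0,\ az\ge\beta\text{ for all }z\in X_q\}.\tag{4.1}$$
Its separation problem is optimization over $X_q$, so it is solvable in polynomial time. By the minimax theorem,
$$\theta(q)=\min\{\theta:\ z\le q+\theta\mathbf 1\text{ for some }z\in P\cap Q_q\}.$$
As $P$ is closed upwards, $q\in P$ if and only if $\theta(q)\le0$. This is a polynomial membership test.

Let $q_0$ be a rational point outside $P$. We may assume that $q_0\ge0$. Since $q_0+r_{\max}\mathbf 1\in P$, bisection finds an integer $n\ge0$ such that $q=q_0+n\mathbf 1$ lies outside $P$ and $q+\mathbf 1$ lies in $P$. Then $0<\theta(q)\le1$.

Let $(a,\beta)$ be optimal in (4.1). The point $q^*=q+\theta(q)\mathbf 1$ belongs to $P$, lies in the interior of $Q_q$, and satisfies $aq^*=\beta$. The inequality $az\ge\beta$ holds on $P\cap Q_q$. Thus $q^*$ is a local minimum of $az$ on $P$, and by convexity a global one. Since $aq_0\le aq<\beta$, the inequality separates $q_0$ from $P$.

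We can therefore find an optimal vertex of $P\cap\{b^-\le x\le b^+\}$ in polynomial time. By Theorem 5 it is integral, so it solves (1.1). A disconnected graph is first made connected by adding edges fixed at zero. □

If costs are nonnegative and the number of copies is unlimited, one may take $b^+(e)=\max\{b^-(e),r_{\max}\}$. So Theorem 6 covers that version as well.

## 5. Concluding remarks

The edge-connectivity SNDP with arbitrary pairwise requirements has the same complexity threshold as Steiner forest. It is polynomial for treewidth two and NP-hard for treewidth three. The polynomial result also covers convex piecewise linear edge costs with listed integer breakpoints, since each linear segment can be represented by a parallel edge.

The exponent of the algorithm is large, mainly because of the guesses in Claim 5, and we have not tried to reduce it. The algorithm of Theorem 4 is combinatorial. The ellipsoid method is needed only for large bounds, and a proximity theorem might make it unnecessary there too.

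Theorems 5 and 6 do not give an explicit list of facets. They show that, on series–parallel graphs, any description of $P(G,r)$ also describes $\mathrm{SNDP}(G,r)$ once the upper bounds are added, and that both can be separated in polynomial time. We leave an explicit description for general $r$ open.
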